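# A sharp resonance threshold in the optimal control of viscous Cahn–Hilliard systems with hyperbolic relaxation of the chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control problem of Colli and Sprekels for a three-dimensional viscous Cahn–Hilliard system with the inertial term $\alpha\partial_{tt}\mu$, in which a bounded control $u$ acts through the equation $\gamma\partial_tw+w=u$. The viscosity is fixed, and the potential is of regular or logarithmic type. We extend the first-order optimality conditions to the direct control $\gamma=0$, and then let $\alpha\to0$ with $\gamma$ varying in a bounded interval. If $\sqrt\alpha/\gamma\to0$, then order parameters, adjoint states and, along subsequences, optimal controls converge to those of the unrelaxed problem. The order parameters and the reduced gradients have errors $O(\sqrt\alpha/\gamma)$. If $\gamma/\sqrt\alpha$ has a finite limit and the sparsity term is the $L^1$-norm, then the minimal costs converge to that of an averaged problem containing a resonant amplitude. In this regime there are data for which no weak limit of optimal controls is optimal for the unrelaxed problem. Hence the condition $\sqrt\alpha/\gamma\to0$ is sharp.

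## 1 Introduction

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected open set with smooth boundary, $T>0$, $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. For $\alpha\in[0,1]$ and $\gamma\in[0,\gamma_*]$, we are concerned with the following problem.

**(CP$_{\alpha,\gamma}$)** Minimize
$$
\mathcal J(\varphi,u):=\frac{b_1}2\iint_Q|\varphi-\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac{b_3}2\iint_Q|u|^2+\kappa G(u)\tag{1.1}
$$
over $\mathcal U_{\rm ad}:=\{u\in L^\infty(Q):\underline u\le u\le\overline u\text{ a.e.}\}$, subject to
$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=0\quad\text{in }Q,\tag{1.2}$$
$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+w\quad\text{in }Q,\tag{1.3}$$
$$\gamma\partial_tw+w=u\quad\text{in }Q,\tag{1.4}$$
$$\partial_{\bf n}\mu=\partial_{\bf n}\varphi=0\quad\text{on }\Sigma,\tag{1.5}$$
$$\mu(0)=\mu_0,\quad\partial_t\mu(0)=\nu_0,\quad\varphi(0)=\varphi_0,\quad w(0)=w_0.\tag{1.6}$$
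The initial conditions for $\mu$ are dropped if $\alpha=0$, and the one for $w$ is dropped if $\gamma=0$.

Here $\varphi$ is the order parameter of a phase separation process and $\mu$ is its chemical potential. The number $\gamma$ is the response time of the device that turns $u$ into the forcing $w$. The convex functional $G$ promotes sparsity, the standard choice being the $L^1(Q)$-norm. The model potentials are
$$
f_{\rm reg}(s)=\tfrac14(s^2-1)^2,\qquad f_{\log}(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)-cs^2 .
$$
The double obstacle potential is not considered.

The relaxed system was introduced by Colli and Sprekels in [9]. For a forcing in $H^1(0,T;L^2(\Omega))$, they proved well-posedness, convergence as $\alpha\to0$, and an error estimate. The control problem with $\alpha=0<\gamma$ was treated by Colli, Sprekels and Tröltzsch [11], whose proof of the separation property uses the same time regularity of $w$.

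Our starting point is [10], where $\gamma>0$ is fixed. That paper derives first-order conditions for $\alpha>0$ [10, Thm. 4.5] and shows that weak limits of optimal controls are optimal for $\alpha=0$ [10, Thm. 5.2]. It proves the convergence of the adjoint states only for potentials that are smooth on all of $\mathbb R$ [10, Thm. 5.4], which excludes $f_{\log}$. Colli, Rocca and Sprekels have since studied a tumor growth model with the same relaxation and possibly singular potentials [7, 8]. In the asymptotic analysis of [8], the control enters a parabolic nutrient equation, and the limit is again the unrelaxed problem.

We determine how far this convergence extends, and what happens beyond its range. Our hypotheses (A1)–(A4) on the data are the general hypotheses of [10].

1. The separation property and the first-order conditions hold for all $\alpha\in[0,1]$ and $\gamma\in[0,\gamma_*]$, including $\gamma=0$ (Theorems 2.1 and 4.2).
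2. If $\sqrt\alpha/\gamma\to0$, the convergence theorems of [10] for optimal controls and adjoint states hold, also for singular potentials. The order parameter and the reduced gradient have errors $O(\sqrt\alpha/\gamma)$, uniformly on $\mathcal U_{\rm ad}$ (Theorems 5.2–5.4).
3. If $\alpha\to0$, $\gamma/\sqrt\alpha\to\beta<\infty$, and $G$ is the $L^1$-norm, the limit is an explicit averaged problem (AP$_\beta$) (Theorems 6.2 and 6.3).
4. The minimum of (AP$_\beta$) is strictly below that of (CP$_{0,0}$) if $b_2>0$ and some optimal control of the latter misses the terminal target and is not of bang-off-bang type (Theorem 6.5). For suitable data, the conclusion of [10, Thm. 5.2] fails for every finite $\beta$ (Theorem 6.6).

The reason for the threshold is that (1.2)–(1.3) has oscillating modes with frequencies of order $\alpha^{-1/2}$, and (1.4) filters out these frequencies only if $\gamma\gg\sqrt\alpha$. Our analysis rests on an exact splitting of $\varphi$ into a slow and an oscillating part (Lemma 5.1).

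Several tools come from elsewhere. The removal of fast oscillations by conjugation with a unitary group follows Schochet [15]. Two-scale convergence is due to Nguetseng [13] and Allaire [1]; see [4] for the almost periodic setting. Averaged problems whose controls depend on the fast phase are known for ordinary differential equations [2, 5], as is the occurrence of rapidly oscillating optimal controls under singular perturbations [6]. High-frequency averaging of gradient flows was studied in [14].

Section 2 treats the state system, Section 3 its differentiability, and Section 4 the optimality conditions. The two asymptotic regimes are the subject of Sections 5 and 6.

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $W:=\{v\in H^2(\Omega):\partial_{\bf n}v=0\}$, and
$$\mathcal Y:=H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W).$$
The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The complexifications $H_{\mathbb C},V_{\mathbb C},W_{\mathbb C}$ are regarded as real spaces, with $(a,\zeta):=\operatorname{Re}\int_\Omega a\bar\zeta$. The Laplacian always carries the Neumann condition, and
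$$
\varepsilon:=\sqrt\alpha,\qquad\Lambda:=(\tau^{-1}-\Delta)^{1/2},\qquad\mathcal R:=(I-\tau\Delta)^{-1}=\tau^{-1}\Lambda^{-2},\qquad M:=\tau^{-1}(I-\mathcal R)=-\Delta\mathcal R .
$$
Constants $C$ depend on the data, but not on $\alpha$, $\gamma$ or $u$. Further dependences are shown by subscripts.

## 2 General assumptions and the state system

We assume the following throughout.

**(A1)** $\tau>0$ and $\gamma_*>0$ are fixed.

**(A2)** $f=f_1+f_2$, where $f_1:\mathbb R\to[0,+\infty]$ is convex and lower semicontinuous, $f_1(0)=0$, and $f_2'$ is Lipschitz continuous on $\mathbb R$. The domain of $\partial f_1$ is an interval $(r_-,r_+)$ with $-\infty\le r_-<0<r_+\le+\infty$. Both $f_1$ and $f_2$ are of class $C^3$ there, and $f_1'(s)\to\pm\infty$ as $s\to r_\pm$.

**(A3)** $\mu_0,\varphi_0\in W$, $\nu_0\in V$, $w_0\in L^\infty(\Omega)$, and $r_-<\varphi_0<r_+$ on $\overline\Omega$.

**(A4)** $b_1,b_2,\kappa\ge0$, $b_3>0$, $\varphi_Q\in L^2(Q)$, $\varphi_\Omega\in V$, and $\underline u\le\overline u$ belong to $L^\infty(Q)$. The functional $G:L^2(Q)\to[0,\infty)$ is convex and continuous.

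Let $m_0$ be the mean value of $\varphi_0$, and fix an open ball $\mathcal U\supset\mathcal U_{\rm ad}$ in $L^\infty(Q)$. For $u\in\mathcal U$, variation of constants in (1.4) gives
$$\|w\|_{L^\infty(Q)}+\|\gamma\partial_tw\|_{L^\infty(Q)}\le C.\tag{2.1}$$

We use three standard facts about the Neumann problem $\tau\partial_ty-\Delta y=h$, $y(0)=y_0$.

- **(H1)** $\|y\|_{\mathcal Y}\le C(\|y_0\|_V+\|h\|_{L^2(Q)})$.
- **(H2)** If $h=h_1+h_2$, then $\|y(t)\|_\infty\le\|y_0\|_\infty+C\|h_1\|_{L^\infty(0,t;H)}+\tau^{-1}\int_0^t\|h_2\|_\infty$.
- **(H3)** If $y_0\in W$ is fixed and $h$ ranges in a bounded subset of $L^\infty(0,T;H)$, then $y$ stays in a compact subset of $C^0(\overline Q)\cap C^0([0,T];V)$.

Fact (H2) follows from $\|e^{t\Delta}\|_{H\to L^\infty}\le Ct^{-3/4}$ on bounded time intervals. For (H3), the Duhamel integral is uniformly Hölder continuous with values in $D((I-\Delta)^s)$, $3/4<s<1$.

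The operator $\mathcal R=\int_0^\infty e^{-s}e^{s\tau\Delta}ds$ preserves positivity, constants and integrals. Since $\Omega$ is connected, the heat kernel tends uniformly to $1/|\Omega|$ for large times. This gives a Doeblin-type bound: for some $c_0>0$,
$$\mathcal Rv\ge c_0\int_\Omega v\qquad\text{for all }v\in H,\ v\ge0.\tag{2.2}$$

We now eliminate $\mu$. Let $\varphi\in\mathcal Y$ with $\varphi(0)=\varphi_0$, and put $B:=(-\Delta)^{1/2}$. For $\alpha>0$, Duhamel's formula for (1.2) and an integration by parts give $\mu=\mu^\flat-K_\alpha\varphi$, where
$$
\mu^\flat(t):=\cos\frac{tB}\varepsilon\,\mu_0+\varepsilon B^{-1}\sin\frac{tB}\varepsilon\,\Big(\nu_0+\frac{\varphi_0}\alpha\Big),\qquad(K_\alpha\varphi)(t):=\frac1\alpha\int_0^t\cos\frac{(t-s)B}\varepsilon\,\varphi(s)\,ds.\tag{2.3}
$$
On constants, $\varepsilon B^{-1}\sin(tB/\varepsilon)$ means multiplication by $t$. The formula shows that
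$$\mu\in H^2(0,T;H)\cap C^1([0,T];V)\cap C^0([0,T];W),\tag{2.4}$$
and (1.3) becomes
$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)+K_\alpha\varphi=\mu^\flat+w.\tag{2.5}$$
For $\alpha=0$, (1.2)–(1.3) are equivalent to $\mu=-\mathcal R(\Delta\varphi-f'(\varphi)+w)$ together with
$$\tau\partial_t\varphi-\Delta\varphi=(I-\mathcal R)\big(\tau^{-1}\varphi-f'(\varphi)+w\big).\tag{2.6}$$

**Theorem 2.1.** *Let $\alpha\in[0,1]$, $\gamma\in[0,\gamma_*]$ and $u\in\mathcal U$. Then (1.2)–(1.6) has a unique solution with $\varphi\in\mathcal Y\cap C^0(\overline Q)$ and $r_-<\varphi<r_+$ on $\overline Q$. There are a constant $K_1(\alpha)$ and a compact interval $\mathcal I_\alpha\subset(r_-,r_+)$, independent of $\gamma$ and $u$, such that*
$$\|\varphi\|_{\mathcal Y}\le K_1(\alpha),\qquad\varphi(\overline Q)\subset\mathcal I_\alpha.\tag{2.7}$$
*For each $\alpha_0>0$, both can be chosen independent of $\alpha\in[\alpha_0,1]$.*

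*Proof.* Let $\mathcal I\subset(r_-,r_+)$ be a compact interval containing $0$ and $\varphi_0(\overline\Omega)$. Replace $f_1'$ by $\sigma:=f_1'\circ\operatorname{proj}_{\mathcal I}$, which is nondecreasing and Lipschitz continuous, with $\sigma(0)=0$. Then (2.5) and (2.6) are heat equations perturbed by a Lipschitz Volterra operator on $C^0([0,T];H)$. The contraction principle gives a unique solution, which lies in $\mathcal Y\cap C^0(\overline Q)$ by (H1) and (H3). This also proves the asserted uniqueness. It remains to confine $\varphi$ to a fixed compact interval for all sufficiently large $\mathcal I$. The constants below do not depend on $\mathcal I$.

**First estimate.** If $\alpha>0$, we test (2.5) by $\varphi-\Delta\varphi$. The terms containing $\sigma$ are nonnegative, so Gronwall's lemma bounds $\varphi$ in $L^2(0,T;W)$. By (2.3), $\|\mu\|_{C^0([0,T];W)}\le C_\alpha$. We write
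$$\tau\partial_t\varphi-\Delta\varphi+\sigma(\varphi)=h:=\mu+w-f_2'(\varphi).$$
If $\alpha=0$, we write instead
$$\tau\partial_t\varphi-\Delta\varphi+(I-\mathcal R)\sigma(\varphi)=h:=(I-\mathcal R)\big(\tau^{-1}\varphi-f_2'(\varphi)+w\big).$$
In both cases, $\|h(t)\|_\infty\le C_\alpha(1+\|\varphi(t)\|_\infty)$.

**Second estimate.** Let $k\ge0$ be a Lipschitz function of time. Put $A(t):=\{\varphi(t)>k(t)\}$ and $\xi:=\sigma(\varphi)-\sigma(k)$. Since $\xi\ge0$ on $A$ and $\xi\le0$ elsewhere, (2.2) yields
$$\int_A(I-\mathcal R)\sigma(\varphi)=\int_\Omega\xi^+-\int_A\mathcal R\xi^++\int_A\mathcal R\xi^-\ge c_0|A|\int_\Omega\xi^-.$$
Testing by $\min\{1,(\varphi-k)^+/\delta\}$ and letting $\delta\to0$, we thus obtain
$$
\tau\frac d{dt}\int_\Omega(\varphi-k)^+\le|A|\big(\|h\|_\infty-\tau k'-d_k\big),\qquad d_k:=\begin{cases}\sigma(k)&\text{if }\alpha>0,\\ c_0\int_\Omega\xi^-&\text{if }\alpha=0.\end{cases}\tag{2.8}
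$$
As $d_k\ge0$, the choice $k(t)=\|\varphi_0\|_\infty+\tau^{-1}\int_0^t\|h\|_\infty$ gives $\varphi\le k$. Symmetrically, $\varphi\ge-k$. By Gronwall's lemma, $|\varphi|\le C_1$ and $|h|\le C_2$ in $Q$, with constants that may depend on $\alpha$.

**Separation.** We now take a constant $k\in[\max\{0,\max\varphi_0\},r_+)$. If $\alpha>0$, we choose it with $f_1'(k)\ge C_2$. If $\alpha=0$, we fix $\ell\in(\max\{0,m_0\},r_+)$. Since $\varphi(t)$ has mean $m_0$ and $\varphi\ge-C_1$,
$$|\{\varphi(t)\le\ell\}|\ge c_1:=\frac{\ell-m_0}{\ell+C_1}|\Omega|.$$
We then choose $k>\ell$ with $c_0c_1(f_1'(k)-f_1'(\ell))\ge C_2$.

In either case $d_k\ge C_2$ as soon as $k\in\mathcal I$, and (2.8) gives $\varphi\le k$. The lower bound is obtained in the same way. Hence the truncation is inactive for large $\mathcal I$, and (H1) completes the proof of (2.7). All constants are uniform for $\alpha\in[\alpha_0,1]$. ∎

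We write $\mathcal S_{\alpha,\gamma}(u):=\varphi$.

**Corollary 2.2.** *Fix $\alpha\in[0,1]$. If $\gamma_n\to\gamma$ in $[0,\gamma_*]$ and $u_n\in\mathcal U_{\rm ad}$ converge weakly star to $u$, then $\mathcal S_{\alpha,\gamma_n}(u_n)\to\mathcal S_{\alpha,\gamma}(u)$ in $C^0(\overline Q)\cap C^0([0,T];V)$.*

*Proof.* From (2.1) and the identity $\gamma_nw_n+\int_0^tw_n=\gamma_nw_0+\int_0^tu_n$, we see that $w_n$ converges weakly star to the forcing associated with $(\gamma,u)$. By (2.7) and (H3), the states are relatively compact in the stated space and bounded in $\mathcal Y$. Every limit point solves (2.5) or (2.6), and uniqueness identifies it. ∎

## 3 Differentiability of the solution operator

For $c\in L^\infty(Q)$ and $v\in L^2(Q)$, consider the linear problem with $\psi(0)=0$ and
$$
\tau\partial_t\psi-\Delta\psi+c\psi+K_\alpha\psi=v\quad(\alpha>0),\qquad\partial_t\psi=M(\Delta\psi-c\psi+v)\quad(\alpha=0).\tag{3.1}
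$$
As in Section 2, this is a perturbed heat equation. It has a unique solution, and $\|\psi\|_{\mathcal Y}$ is bounded by $\|v\|_{L^2(Q)}$ times a constant depending on $\alpha$ and $\|c\|_{L^\infty(Q)}$. Given $h$, let $v_h$ solve $\gamma\partial_tv_h+v_h=h$, with $v_h(0)=0$ if $\gamma>0$.

**Theorem 3.1.** *For $\alpha\in[0,1]$ and $\gamma\in[0,\gamma_*]$, the map $\mathcal S_{\alpha,\gamma}:\mathcal U\to\mathcal Y$ is Fréchet differentiable. Its derivative at $u$ in the direction $h$ is the solution $\psi_h$ of (3.1) with $c=f''(\mathcal S_{\alpha,\gamma}(u))$ and $v=v_h$.*

*Proof.* Let $\varphi:=\mathcal S_{\alpha,\gamma}(u)$ and $D:=\mathcal S_{\alpha,\gamma}(u+h)-\varphi$. Then $D$ solves (3.1) with $v=v_h$ and $c=\int_0^1f''(\varphi+sD)\,ds$, which is bounded by (2.7). Hence $\|D\|_{\mathcal Y}\le C_\alpha\|h\|_{L^2(Q)}$. Next, $D-\psi_h$ solves (3.1) with $c=f''(\varphi)$ and a source bounded pointwise by $C_\alpha D^2$. Since $\mathcal Y\subset L^4(Q)$, we get $\|D-\psi_h\|_{\mathcal Y}\le C_\alpha\|h\|_{L^2(Q)}^2$. ∎

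## 4 The optimal control problem

### 4.1 Existence

**Theorem 4.1.** *For $\alpha\in[0,1]$ and $\gamma\in[0,\gamma_*]$, problem (CP$_{\alpha,\gamma}$) has a solution.*

*Proof.* Take a weakly star convergent minimizing sequence. The tracking terms converge by Corollary 2.2, and the other two terms are weakly lower semicontinuous in $L^2(Q)$. ∎

### 4.2 Necessary optimality conditions

The adjoint system associated with $\varphi=\mathcal S_{\alpha,\gamma}(u)$ is
$$\alpha\partial_{tt}p-\Delta p-q=0,\tag{4.1}$$
$$-\partial_t(p+\tau q)-\Delta q+f''(\varphi)q=b_1(\varphi-\varphi_Q),\tag{4.2}$$
$$-\gamma\partial_tr+r=q,\tag{4.3}$$
with Neumann conditions for $p$ and $q$. We put $P:=p+\tau q$ and require
$$P(T)=b_2(\varphi(T)-\varphi_\Omega),\qquad p(T)=\partial_tp(T)=0\ \text{ if }\alpha>0,\qquad r(T)=0\ \text{ if }\gamma>0.\tag{4.4}$$

This system is uniquely solvable. If $\alpha>0$, (4.1) means that
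$$p(t)=\int_t^T(\varepsilon B)^{-1}\sin\frac{(s-t)B}\varepsilon\,q(s)\,ds,$$
so $-\partial_tp=K_\alpha^*q$, with the adjoint taken in $L^2(Q)$. Thus (4.2) is a time-reversed equation of type (3.1) with terminal value in $V$. We obtain $q\in\mathcal Y$ and $p\in C^2([0,T];V)\cap C^1([0,T];W)$.

If $\alpha=0$, then $p=\mathcal RP$ and $q=MP$. Since $-\Delta M=-\tau^{-1}(\Delta+M)$, (4.2) is a perturbed backward heat equation with a unique solution $P\in\mathcal Y$.

In both cases $r=J_\gamma q$, where
$$J_0:=I,\qquad(J_\gamma q)(t):=\frac1\gamma\int_t^Te^{-(s-t)/\gamma}q(s)\,ds\quad(\gamma>0).$$

**Theorem 4.2.** *Let $\alpha\in[0,1]$ and $\gamma\in[0,\gamma_*]$, and let $u$ be locally optimal for (CP$_{\alpha,\gamma}$) in the sense of $L^\infty(Q)$. Then there is $\lambda\in\partial G(u)$ such that*
$$\iint_Q(r+b_3u+\kappa\lambda)(\tilde u-u)\ge0\qquad\text{for all }\tilde u\in\mathcal U_{\rm ad}.\tag{4.5}$$

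*Proof.* Test the equation for $\psi_h$ by $q$ if $\alpha>0$, and by $P$ if $\alpha=0$. Integration by parts and (4.2)–(4.4) give
$$b_1\iint_Q(\varphi-\varphi_Q)\psi_h+b_2\int_\Omega(\varphi(T)-\varphi_\Omega)\psi_h(T)=\iint_Qqv_h=\iint_Qrh.$$
By Theorem 3.1, the smooth part of the reduced cost therefore has the gradient $r+b_3u$. Local optimality and the convexity of $G$ show that $u$ minimizes $\tilde u\mapsto\iint_Q(r+b_3u)\tilde u+\kappa G(\tilde u)$ on $\mathcal U_{\rm ad}$. As $G$ is continuous, the sum rule for subdifferentials yields (4.5). ∎

## 5 Asymptotic analysis in the nonresonant regime

### 5.1 Convergence of the state variables

The following splitting is used in both regimes.

**Lemma 5.1.** *Let $\alpha>0$. For the solution from Theorem 2.1, set*
$$z:=-\alpha\mathcal R\partial_t\mu+i\varepsilon\tau^{-1}\Lambda^{-1}\mu,\qquad\chi:=\varphi-\operatorname{Re}z,\qquad F:=\Delta\varphi-f'(\varphi)+w.$$
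*Then $\chi\in\mathcal Y$, $z\in H^1(0,T;W_{\mathbb C})$, $\Delta z\in C^0([0,T];V_{\mathbb C})$, and*
$$\tau\partial_t\chi=(I-\mathcal R)F,\qquad\tau\big(\partial_tz+i\varepsilon^{-1}\Lambda z\big)=\mathcal RF.\tag{5.1}$$
*Moreover, $\chi(0)=\varphi_0+\alpha\mathcal R\nu_0$ and $\|z(0)\|_{W_{\mathbb C}}\le C\varepsilon$.*

*Proof.* The regularity follows from (2.4), and the initial values from (1.6). Using (1.2) and $\tau\partial_t\varphi=F+\mu$, we find
$$\tau\partial_t\operatorname{Re}z=\mathcal R(\tau\partial_t\varphi-\tau\Delta\mu)=\mathcal RF+\mu.$$
This gives the equation for $\chi$. Since $\mu=\tau\varepsilon^{-1}\Lambda\operatorname{Im}z$, it also gives the real part of the equation for $z$. The imaginary part is the identity $\partial_t\operatorname{Im}z=\varepsilon\Lambda\mathcal R\partial_t\mu=-\varepsilon^{-1}\Lambda\operatorname{Re}z$. ∎

**Theorem 5.2.** *There are $\varrho_0,K_2>0$ and a compact interval $\mathcal I_*\subset(r_-,r_+)$ with the following property. Let $\alpha\in(0,1]$ and $\gamma\in(0,\gamma_*]$ satisfy $\sqrt\alpha/\gamma\le\varrho_0$, and let $u\in\mathcal U_{\rm ad}$. Then $\varphi^\alpha:=\mathcal S_{\alpha,\gamma}(u)$ and $\varphi^0:=\mathcal S_{0,\gamma}(u)$ take their values in $\mathcal I_*$, and*
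$$\|\varphi^\alpha-\varphi^0\|_{C^0(\overline Q)\cap C^0([0,T];V)\cap L^2(0,T;W)}\le K_2\frac{\sqrt\alpha}\gamma.\tag{5.2}$$

*Proof.* We omit the superscript $\alpha$.

**First estimate.** We track the dependence on $\gamma$ in the basic estimate of [9]. Since $\mu+w-f'(\varphi)\in H^1(0,T;H)$ and $\varphi_0\in W$, the function $\partial_t\varphi$ lies in $H^1(0,T;V^*)\cap L^2(0,T;V)$ and solves the time derivative of (1.3). Its initial value is $\tau^{-1}(\Delta\varphi_0-f'(\varphi_0)+\mu_0+w_0)\in H$.

We test that equation by $\partial_t\varphi$, test (1.2) by $\partial_t\mu$, and add. The coupling terms cancel and $f''$ is bounded below, so
$$\alpha\|\partial_t\mu(t)\|^2+\tau\|\partial_t\varphi(t)\|^2\le C+C\int_0^t\big(\|\partial_t\varphi\|^2+\|\partial_tw\|^2\big).$$
By (2.1) and Gronwall's lemma, $\varepsilon\|\partial_t\mu(t)\|\le C/\gamma$. Hence $v:=\operatorname{Re}z=-\alpha\mathcal R\partial_t\mu$ satisfies
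$$\|v\|_{C^0([0,T];W)}\le C\varepsilon/\gamma.\tag{5.3}$$

**Second estimate.** Put $D:=\varphi-\varphi^0$ and $y:=\chi-\varphi^0=D-v$. Subtracting (2.6) from the first equation in (5.1) gives
$$\tau\partial_ty-\Delta y=\Delta v+(I-\mathcal R)\big(\tau^{-1}D-f'(\varphi)+f'(\varphi^0)\big),\qquad y(0)=-v(0).\tag{5.4}$$
Choose $\delta>0$ so that the closed $\delta$-neighborhood $\mathcal I_*$ of $\mathcal I_0$ lies in $(r_-,r_+)$. Let $[0,t_*]$ be the largest subinterval of $[0,T]$ starting at $0$ on which $\|D(t)\|_\infty\le\delta$. As $f'$ is Lipschitz continuous on $\mathcal I_*$, (H2) and (5.3) imply
$$\|D(t)\|_\infty\le C\varepsilon/\gamma+C\int_0^t\|D\|_\infty\qquad(t\le t_*).$$
Thus $\|D(t)\|_\infty\le C_3\varepsilon/\gamma$ on $[0,t_*]$. With $\varrho_0:=\delta/(2C_3)$, the continuity of $D$ forces $t_*=T$. Applying (H1) to (5.4) and using (5.3) once more, we obtain (5.2). ∎

For fixed $\gamma>0$, Theorems 2.1 and 5.2 together give a separation interval that is independent of $\alpha\in[0,1]$.

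### 5.2 Convergence of optimal controls

In the rest of this section, we consider sequences with
$$\alpha_n\in(0,1],\qquad\gamma_n\in(0,\gamma_*],\qquad\gamma_n\to\gamma_\infty\in[0,\gamma_*],\qquad\sqrt{\alpha_n}/\gamma_n\to0.\tag{5.5}$$
The setting of [10] is the case of constant $\gamma_n$.

**Theorem 5.3.** *Assume (5.5). Then $\min(\mathrm{CP}_{\alpha_n,\gamma_n})\to\min(\mathrm{CP}_{0,\gamma_\infty})$. If $u_n$ is optimal for (CP$_{\alpha_n,\gamma_n}$) and $u_n\to u$ weakly star, then $u$ is optimal for (CP$_{0,\gamma_\infty}$), and $u_n\to u$ strongly in $L^2(Q)$.*

*Proof.* For any admissible $u_n\to u$ weakly star, (5.2) and Corollary 2.2 with $\alpha=0$ give
$$\mathcal S_{\alpha_n,\gamma_n}(u_n)\to\mathcal S_{0,\gamma_\infty}(u)\quad\text{in }C^0(\overline Q)\cap C^0([0,T];V).$$
If the $u_n$ are optimal, it follows for every $\tilde u\in\mathcal U_{\rm ad}$ that
$$\mathcal J(\mathcal S_{0,\gamma_\infty}(u),u)\le\liminf_n\min(\mathrm{CP}_{\alpha_n,\gamma_n})\le\limsup_n\min(\mathrm{CP}_{\alpha_n,\gamma_n})\le\mathcal J(\mathcal S_{0,\gamma_\infty}(\tilde u),\tilde u).$$
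So $u$ is optimal and the minima converge. By weak star compactness, the latter conclusion holds without assuming that $u_n$ converges. Finally, the last two terms of (1.1) are lower semicontinuous and their sum converges, so each converges. Since $b_3>0$, we get $\|u_n\|_{L^2(Q)}\to\|u\|_{L^2(Q)}$, and hence strong convergence. ∎

### 5.3 Convergence of the adjoint variables

**Theorem 5.4.** *In the situation of Theorem 5.2, the adjoint states associated with $\varphi^\alpha$ and $\varphi^0$ satisfy*
$$
\begin{aligned}&\alpha\|\partial_{tt}p^\alpha\|_{L^\infty(0,T;H)}+\sqrt\alpha\,\|\partial_tp^\alpha\|_{L^\infty(0,T;V)}+\|p^\alpha\|_{L^\infty(0,T;W)}\\&\qquad+\|q^\alpha\|_{L^\infty(0,T;V)\cap L^2(0,T;W)}+\|P^\alpha\|_{H^1(0,T;H)}\le C,\end{aligned}\tag{5.6}
$$
$$\|P^\alpha-P^0\|_{C^0([0,T];H)\cap L^2(0,T;V)}+\|r^\alpha-r^0\|_{C^0([0,T];H)\cap L^2(0,T;V)}\le C\frac{\sqrt\alpha}\gamma.\tag{5.7}$$
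*Further, assume (5.5), and let $u_n\in\mathcal U_{\rm ad}$ converge weakly star to $u$. Let $(p_n,q_n,r_n)$ and $(p,q,r)$ be the adjoint states for $(\alpha_n,\gamma_n,u_n)$ and $(0,\gamma_\infty,u)$. Then:*

- *$p_n\to p$ weakly star in $L^\infty(0,T;W)$;*
- *$\alpha_np_n\to0$ weakly star in $W^{2,\infty}(0,T;H)$ and strongly in $W^{1,\infty}(0,T;V)$;*
- *$q_n\to q$ weakly star in $L^\infty(0,T;V)\cap L^2(0,T;W)$;*
- *$P_n\to P$ weakly in $H^1(0,T;H)$ and strongly in $C^0([0,T];H)\cap L^2(0,T;V)$;*
- *$r_n\to r$ strongly in $L^2(0,T;V)$ and, if $\gamma_\infty>0$, weakly star in $W^{1,\infty}(0,T;V)\cap H^1(0,T;W)$.*

*Proof.* We omit the superscript $\alpha$ and put $c:=f''(\varphi)$, $c^0:=f''(\varphi^0)$. By Theorem 5.2, $\|c\|_{L^\infty(Q)}+\|q(T)\|_V\le C$.

**First estimate.** Similarly to [10], we test (4.1) by $-(I-\Delta)\partial_tp$ and (4.2) by $(I-\Delta)q$. The sum is
$$
\begin{aligned}&-\frac12\frac d{dt}\Big(\alpha\|\partial_tp\|_V^2+\|\nabla p\|^2+\|\Delta p\|^2+\tau\|q\|_V^2\Big)+\|\nabla q\|^2+\|\Delta q\|^2\\&\qquad=\big(b_1(\varphi-\varphi_Q)-cq,\,q-\Delta q\big).\end{aligned}
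$$
Young's inequality and Gronwall's lemma bound $\varepsilon\partial_tp$ and $q$ as in (5.6), and $\Delta p$ in $L^\infty(0,T;H)$. Then (4.2) bounds $P$ in $H^1(0,T;H)$. Hence $p=P-\tau q$ is bounded in $L^\infty(0,T;H)$, and thus in $L^\infty(0,T;W)$. Equation (4.1) supplies the remaining term of (5.6).

**Second estimate.** Let $y:=\alpha\mathcal R\partial_tp$. Equation (4.1) reads $\tau\alpha\partial_{tt}p+(I-\tau\Delta)p=P$, whence
$$p=\mathcal RP-\tau\partial_ty,\qquad q=MP+\partial_ty.\tag{5.8}$$
Put $\mathcal L:=-\Delta+c^0$, regarded as a map from $V$ to $V^*$. By (2.7), $c^0$ is bounded in $L^\infty(Q)\cap L^\infty(0,T;V)\cap H^1(0,T;H)$. Therefore (5.6) gives
$$\|y\|_{L^\infty(0,T;W)}+\|\mathcal Ly\|_{L^\infty(0,T;V)}+\|y\,\partial_tc^0\|_{L^2(Q)}\le C\varepsilon.\tag{5.9}$$
Subtract the two versions of (4.2), and use $\mathcal L\partial_ty=\partial_t(\mathcal Ly)-y\,\partial_tc^0$. The corrected error $e:=P-P^0-\mathcal Ly$ then solves
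$$-\partial_te+\mathcal LMe=b_1(\varphi-\varphi^0)-(c-c^0)q+y\,\partial_tc^0-\mathcal LM\mathcal Ly,\qquad e(T)=b_2(\varphi-\varphi^0)(T).$$
By (5.2), (5.6) and (5.9), the right-hand side is $O(\varepsilon/\gamma)$ in $L^2(0,T;V^*)$, and $e(T)$ is $O(\varepsilon/\gamma)$ in $H$. The pairing of $\mathcal LMe$ with $e$ is at least $\tau^{-1}\|\nabla e\|^2-C\|e\|^2$. Testing by $e$ and using (5.9), we obtain (5.7) for $P$.

Since $y(T)=0$, (5.8) and an integration by parts give
$$r-r^0=J_\gamma M(P-P^0)+\gamma^{-1}(J_\gamma y-y).$$
As $J_\gamma$ is a contraction on $C^0([0,T];H)$ and on $L^2(0,T;V)$, (5.7) follows for $r$.

**Passage to the limit.** Let $P_n^0$ and $r_n^0$ correspond to $(0,\gamma_n,u_n)$. By Corollary 2.2, the coefficient, source and terminal value in the equation for $P_n^0$ converge in $C^0(\overline Q)$, $L^2(Q)$ and $V$, respectively. Hence $P_n^0\to P$ in $\mathcal Y$. The contractions $J_{\gamma_n}$ converge strongly to $J_{\gamma_\infty}$ on $L^2(0,T;V)$, so $r_n^0\to r$ in that space.

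Now (5.7) gives the strong convergence of $P_n$ and $r_n$. By (5.8) and (5.9), $p_n\to\mathcal RP=p$ and $q_n\to MP=q$ as distributions. The remaining assertions follow from (5.6) and (4.3). ∎

## 6 Asymptotic analysis in the resonant regime

We now assume that
$$\alpha_n\in(0,1],\qquad\gamma_n\in[0,\gamma_*],\qquad\varepsilon_n:=\sqrt{\alpha_n}\to0,\qquad\gamma_n/\varepsilon_n\to\beta\in[0,\infty).\tag{6.1}$$
This includes the direct control $\gamma_n=0$. Every parameter sequence with $0<\alpha_n\to0$ has a subsequence satisfying either (5.5) or (6.1). For the statements about optimal controls, we add the hypothesis

**(A5)** $G(u)=\|u\|_{L^1(Q)}$.

### 6.1 The averaged problem

Let $(e_j)$ be a real orthonormal basis of $H$ with $\Lambda e_j=\omega_je_j$; note that $\omega_j>0$. Let $\mathbb G$ be the closure of the curve
$$g(s):=(e^{-i\omega_js})_{j\in\mathbb N},\qquad s\in\mathbb R,$$
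in the countable product of unit circles. This is a compact metrizable abelian group. We denote by $\langle\cdot\rangle$ the integral over $g\in\mathbb G$ with respect to its Haar probability measure.

The group acts by $g\cdot\sum a_je_j:=\sum g_ja_je_j$, so that $g(s)\cdot a=e^{-is\Lambda}a$. The action is isometric on $H_{\mathbb C}$, commutes with $\Delta$, and is continuous on $H_{\mathbb C}$, $V_{\mathbb C}$ and $W_{\mathbb C}$. Along the dense curve, each character of $\mathbb G$ has the form $e^{i\nu s}$. It is trivial if $\nu=0$ and has mean zero otherwise. In particular,
$$\langle g\cdot a\rangle=\langle g^{-1}\cdot a\rangle=0\qquad(a\in H_{\mathbb C}).\tag{6.2}$$

Let $\mathcal N$ be the inverse of $-\Delta$ on functions of mean zero, extended by zero on constants. For $X=(\chi,a)$ and $Y=(\eta,\zeta)$ in $\mathcal H:=H\times V_{\mathbb C}$, define
$$(X,Y)_{\mathcal H}:=\tau(\chi,\eta)+(\mathcal N\chi,\eta)+\tau(a,\zeta)+\tau^2(\nabla a,\nabla\zeta),\qquad\Pi_gX:=\chi+\operatorname{Re}(g\cdot a).$$
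Let $\mathcal H_0$ be the subspace in which the first component has mean zero.

Put $E(v):=\frac12\|\nabla v\|^2+\int_\Omega f_1(v)$ on $V$, and $E:=+\infty$ on $H\setminus V$. The averaged energy is
$$\mathcal E(X):=\langle E(\Pi_gX)\rangle\quad\text{if }\chi\text{ has mean }m_0,\qquad\mathcal E(X):=+\infty\quad\text{otherwise}.$$
It is convex, finite at $(\varphi_0,0)$, and lower semicontinuous by Fatou's lemma. Each set $\partial\mathcal E(X)$ is invariant under the addition of elements of $\mathcal H_0^\perp$.

For $U\in L^2(Q\times\mathbb G)$, define a Lipschitz map $\mathcal B:\mathcal H\to\mathcal H$ and a function $\mathcal F_U\in L^2(0,T;\mathcal H)$ by
$$
(\mathcal B(X),Y)_{\mathcal H}:=\big\langle(f_2'(\Pi_gX),\Pi_gY)\big\rangle,\qquad(\mathcal F_U,Y)_{\mathcal H}:=(\langle U\rangle,\eta)+\big((I-i\beta\Lambda)^{-1}\langle g^{-1}\cdot U\rangle,\zeta\big).
$$
The averaged state system is
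$$X'+\partial\mathcal E(X)+\mathcal B(X)\ni\mathcal F_U,\qquad X(0)=(\varphi_0,0).\tag{6.3}$$
As long as $\Phi:=\Pi_gX$ stays in a compact subset of $(r_-,r_+)$, it reads
$$
\begin{aligned}\tau\partial_t\chi&=(I-\mathcal R)\big(\Delta\chi-\langle f'(\Phi)\rangle+\langle U\rangle\big),\\ \tau(I-\tau\Delta)\partial_ta&=\tfrac12\Delta a-\langle g^{-1}\cdot f'(\Phi)\rangle+(I-i\beta\Lambda)^{-1}\langle g^{-1}\cdot U\rangle.\end{aligned}
$$
We do not assume such a separation.

We apply the theory of Lipschitz perturbations of subdifferential flows with initial values of finite energy [3, Thm. 3.6 and Prop. 3.12]. For any right-hand side in $L^2(0,T;\mathcal H)$, (6.3) has a unique solution $X\in H^1(0,T;\mathcal H)$, and $\mathcal E(X)$ is bounded on $[0,T]$. By monotonicity and Gronwall's lemma, solutions for two right-hand sides satisfy
$$\|X_1-X_2\|_{C^0([0,T];\mathcal H)}\le C\|\mathcal F_1-\mathcal F_2\|_{L^2(0,T;\mathcal H)}.\tag{6.4}$$

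**(AP$_\beta$)** Minimize
$$\mathcal J_\beta(U):=\mathcal T_\beta(U)+\iint_Q\Big\langle\frac{b_3}2U^2+\kappa|U|\Big\rangle$$
over $\mathcal U_{\rm ad}^{\mathbb G}:=\{U\in L^\infty(Q\times\mathbb G):\underline u\le U\le\overline u\text{ a.e.}\}$. Here $X=(\chi,a)$ solves (6.3), and
$$\mathcal T_\beta(U):=\frac{b_1}2\iint_Q\big\langle|\Pi_gX-\varphi_Q|^2\big\rangle+\frac{b_2}2\|\chi(T)+\operatorname{Re}a(T)-\varphi_\Omega\|^2.$$

By (6.4), $\mathcal J_\beta$ is continuous on $L^2(Q\times\mathbb G)$.

We measure the fast phase from the final time, setting
$$g^n(t):=g\big((t-T)/\varepsilon_n\big),\qquad\Theta^n(x,t):=\Theta(x,t,g^n(t)).$$
Thus $g^n(T)$ is the identity of $\mathbb G$. We say that $u_n\in\mathcal U_{\rm ad}$ *two-scale converges* to $U$ if $\iint_Qu_n\Theta^n\to\iint_Q\langle U\Theta\rangle$ for every $\Theta\in L^1(Q;C^0(\mathbb G))$. In that case $u_n\to\langle U\rangle$ weakly star. The following properties are standard (cf. [1, 4, 13]), and we include the short proof.

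**Lemma 6.1.**

(i) *If $\Theta\in L^1(0,T;C^0(\mathbb G))$, then $\int_0^T\Theta(t,g^n(t))\,dt\to\int_0^T\langle\Theta\rangle\,dt$.*

(ii) *The set $\mathcal U_{\rm ad}^{\mathbb G}\cap L^\infty(Q;C^0(\mathbb G))$ is $L^2$-dense in $\mathcal U_{\rm ad}^{\mathbb G}$. For $U$ in this set, $U^n\in\mathcal U_{\rm ad}$ two-scale converges to $U$, and $\iint_Q|U^n|^l\to\iint_Q\langle|U|^l\rangle$ for $l=1,2$.*

(iii) *Every sequence $(u_n)$ in $\mathcal U_{\rm ad}$ has a subsequence that two-scale converges to some $U\in\mathcal U_{\rm ad}^{\mathbb G}$. Along it, $\liminf\iint_Q|u_n|^l\ge\iint_Q\langle|U|^l\rangle$ for $l=1,2$.*

*Proof.* (i) For the product of an integrable function of $t$ and a character, this follows from the Riemann–Lebesgue lemma. Such products span a dense subspace, and the functionals involved have norm at most one.

(ii) Convolution on $\mathbb G$ with a continuous nonnegative approximate identity preserves the bounds and proves density. The other claims follow from (i) after integration over $\Omega$.

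(iii) The functionals $\Theta\mapsto\iint_Qu_n\Theta^n$ are bounded on the separable space $L^1(Q;C^0(\mathbb G))$, so a subsequence converges weakly star. By (i), the limit is bounded by $C\iint_Q\langle|\Theta|\rangle$, and is therefore represented by some $U\in L^\infty(Q\times\mathbb G)$. Taking $\Theta\ge0$ shows that $\underline u\le U\le\overline u$.

For the last claim, pass to the limit in $u_n^2\ge2u_n\Theta^n-(\Theta^n)^2$, and in $|u_n|\ge u_n\Theta^n$ with $|\Theta|\le1$. Then let $\Theta$ approximate $U$ and $\operatorname{sign}U$, respectively, by convolution. ∎

### 6.2 Convergence of the state variables

**Theorem 6.2.** *Assume (6.1), and let $u_n\in\mathcal U_{\rm ad}$ two-scale converge to $U$. Let $\varphi_n:=\mathcal S_{\alpha_n,\gamma_n}(u_n)$, and let $X$ solve (6.3). Then $(\varphi_n)$ is bounded in $C^0([0,T];V)$, and*
$$\|\varphi_n(t)-\Pi_{g^n(t)}X(t)\|\to0\qquad\text{for every }t\in[0,T].\tag{6.5}$$

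*Proof.* With $\chi_n,z_n,F_n$ from Lemma 5.1, put $a_n:=(g^n)^{-1}\cdot z_n$ and $X_n:=(\chi_n,a_n)$. Then $\varphi_n=\Pi_{g^n}X_n$, and (5.1) becomes
$$\tau\partial_t\chi_n=(I-\mathcal R)F_n,\qquad\tau\partial_ta_n=(g^n)^{-1}\cdot\mathcal RF_n.\tag{6.6}$$
Since $\tau(I-\mathcal R)^{-1}=\tau+\mathcal N$ on functions of mean zero, it follows that
$$(X_n',Y)_{\mathcal H}=(F_n,\Pi_{g^n}Y)\qquad\text{for all }Y\in\mathcal H_0.\tag{6.7}$$
Moreover, $X_n(0)\to(\varphi_0,0)$ in $V\times W_{\mathbb C}$. The mean $m_n$ of $\chi_n$ is constant in time and tends to $m_0$.

**First estimate.** For large $n$, we have the usual inequality (cf. [12])
$$f_1'(s)(s-m_n)\ge c|f_1'(s)|-C,\qquad c>0.$$
To see it, take a compact subinterval of $(r_-,r_+)$ with $0$ and $m_0$ in its interior. On this interval all terms are bounded. Outside it, the two factors have the same sign and $|s-m_n|\ge c$.

We take $Y=X_n-(m_n,0)$ in (6.7), so that $\Pi_{g^n}Y=\varphi_n-m_n$. By (2.1) and Gronwall's lemma,
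$$\|X_n\|_{C^0([0,T];\mathcal H)}+\|f_1'(\varphi_n)\|_{L^1(Q)}\le C.\tag{6.8}$$

**Second estimate.** The choice $Y=-\Delta X_n$ is allowed by Lemma 5.1, and gives
$$
\begin{aligned}&\frac12\frac d{dt}\Big(\tau\|\nabla\chi_n\|^2+\|\chi_n-m_n\|^2+\tau\|\nabla a_n\|^2+\tau^2\|\Delta a_n\|^2\Big)+\|\Delta\varphi_n\|^2\\&\qquad=-\int_\Omega f''(\varphi_n)|\nabla\varphi_n|^2-(w_n,\Delta\varphi_n).\end{aligned}
$$
As $f''$ is bounded below, $X_n$ is bounded in $C^0([0,T];V\times W_{\mathbb C})$, and $\Delta\varphi_n$ is bounded in $L^2(Q)$. In view of (6.8), $F_n$ is bounded in $L^1(Q)$.

**Compactness.** Since $e_j\in L^\infty(\Omega)$, (6.6) shows that each Fourier coefficient of $\chi_n$ and of $a_n$ has uniformly bounded variation in time. By Helly's theorem, all coefficients converge at every $t$ along a diagonal subsequence. The embedding $V\times W_{\mathbb C}\subset\mathcal H$ is compact. Hence there is a bounded measurable function $\widehat X$ such that
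$$X_n(t)\to\widehat X(t)\ \text{ in }\mathcal H\text{ for every }t,\qquad X_n\to\widehat X\ \text{ in }L^2(0,T;\mathcal H).\tag{6.9}$$
Its first component has mean $m_0$. It suffices to prove that $\widehat X=X$, since the whole sequence then converges and (6.5) follows.

**The forcing.** As $\gamma_n\to0$, (1.4) gives $w_n\to\langle U\rangle$ weakly in $L^2(Q)$. The $j$-th coefficient $\theta_n$ of $(g^n)^{-1}\cdot w_n$ is bounded and satisfies
$$\gamma_n\theta_n'+\Big(1-i\omega_j\frac{\gamma_n}{\varepsilon_n}\Big)\theta_n=e^{i\omega_j(t-T)/\varepsilon_n}\int_\Omega u_ne_j.$$
The first term tends to zero as a distribution, and the right-hand side tends weakly to $\langle\bar g_j\int_\Omega Ue_j\rangle$. Thus $(g^n)^{-1}\cdot w_n\to(I-i\beta\Lambda)^{-1}\langle g^{-1}\cdot U\rangle$ weakly in $L^2(0,T;H_{\mathbb C})$. Consequently,
$$\int_0^t(w_n,\Pi_{g^n}Z_n)\to\int_0^t(\mathcal F_U,Z)_{\mathcal H}\qquad\text{whenever }Z_n\to Z\text{ in }L^2(0,T;\mathcal H).\tag{6.10}$$

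**Comparison functions.** For $\delta\in(0,1)$, let
$$Y:=Y_\delta:=(1-\delta)e^{\delta\Delta}X+\delta(m_0,0),$$
where the semigroup acts on both components. Then $Y_\delta\to X$ in $H^1(0,T;\mathcal H)$ as $\delta\to0$, and $\Pi_gY_\delta=(1-\delta)e^{\delta\Delta}\Pi_gX+\delta m_0$. The heat semigroup does not increase $E$, by Jensen's inequality. Therefore
$$\mathcal E(Y_\delta)\le(1-\delta)\mathcal E(X)+\delta|\Omega|f_1(m_0).\tag{6.11}$$

Since $\mathcal E(X(t))<\infty$, we have $r_-\le\Pi_gX(t)\le r_+$ for almost every $g$. By continuity, this holds for every $g$. Also, $e^{\delta\Delta}$ maps $H$ boundedly into $W$. Hence the functions $\Pi_gY(t)$ take values in a compact subinterval of $(r_-,r_+)$ independent of $(t,g)$, and $E(\Pi_gY(t))$ is continuous in $(t,g)$. For $Y^{(n)}:=Y+(m_n-m_0,0)$, Lemma 6.1(i) now gives
$$\int_0^tE(\Pi_{g^n}Y^{(n)})\to\int_0^t\mathcal E(Y).\tag{6.12}$$

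**Identification of the limit.** We insert $Z_n:=X_n-Y^{(n)}\in\mathcal H_0$ in (6.7). By the convexity of $E$,
$$
\begin{aligned}&\tfrac12\|Z_n(t)\|_{\mathcal H}^2+\int_0^t\big[(Y',Z_n)_{\mathcal H}+E(\varphi_n)-E(\Pi_{g^n}Y^{(n)})\big]\\&\qquad\le\tfrac12\|Z_n(0)\|_{\mathcal H}^2+\int_0^t\big(w_n-f_2'(\varphi_n),\Pi_{g^n}Z_n\big).\end{aligned}\tag{6.13}
$$
In the term containing $f_2'$, (6.9) allows us to replace $X_n$ by $\widehat X$ with an error $o(1)$. By Lemma 6.1(i),
$$\int_0^t(f_2'(\varphi_n),\Pi_{g^n}Z_n)\to\int_0^t(\mathcal B(\widehat X),\widehat X-Y)_{\mathcal H}.$$
The same reasoning applies to the Moreau envelopes $E_\nu\le E$, which are Lipschitz continuous on bounded subsets of $H$. It yields $\liminf\int_0^tE(\varphi_n)\ge\int_0^t\langle E_\nu(\Pi_g\widehat X)\rangle$. By monotone convergence as $\nu\to0$,
$$\liminf_n\int_0^tE(\varphi_n)\ge\int_0^t\mathcal E(\widehat X).$$

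Using also (6.10)–(6.12), we let first $n\to\infty$ and then $\delta\to0$ in (6.13). With $Z:=\widehat X-X$, the result is
$$\tfrac12\|Z(t)\|_{\mathcal H}^2+\int_0^t\big[(X',Z)_{\mathcal H}+\mathcal E(\widehat X)-\mathcal E(X)\big]\le\int_0^t(\mathcal F_U-\mathcal B(\widehat X),Z)_{\mathcal H}.$$
By (6.3), the expression in square brackets is at least $(\mathcal F_U-\mathcal B(X),Z)_{\mathcal H}$. Hence $\|Z(t)\|_{\mathcal H}^2\le C\int_0^t\|Z\|_{\mathcal H}^2$ for every $t$, and $Z=0$. ∎

### 6.3 Convergence of optimal controls

**Theorem 6.3.** *Assume (A5) and (6.1). Then (AP$_\beta$) has a solution, and*
$$\min(\mathrm{CP}_{\alpha_n,\gamma_n})\to\min(\mathrm{AP}_\beta).$$
*If $u_n$ is optimal for (CP$_{\alpha_n,\gamma_n}$), then every subsequence of $(u_n)$ has a further subsequence that two-scale converges to a solution $U$ of (AP$_\beta$), with $\|u_n\|_{L^2(Q)}\to\|U\|_{L^2(Q\times\mathbb G)}$.*

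*Proof.* If admissible controls two-scale converge to $U$, then the sum of their tracking terms tends to $\mathcal T_\beta(U)$. For the distributed term, this follows from (6.5), dominated convergence and Lemma 6.1(i). For the terminal term, we use (6.5) at $t=T$, where $g^n(T)$ is the identity.

The controls of Lemma 6.1(ii) and the continuity of $\mathcal J_\beta$ therefore give
$$\limsup_n\min(\mathrm{CP}_{\alpha_n,\gamma_n})\le\inf(\mathrm{AP}_\beta).$$
Conversely, by Lemma 6.1(iii), every subsequence of optimal controls has a further subsequence with a two-scale limit $U$, and along it $\liminf_n\min(\mathrm{CP}_{\alpha_n,\gamma_n})\ge\mathcal J_\beta(U)$. So $U$ is optimal and the minima converge. The norms converge by the argument used for Theorem 5.3. ∎

### 6.4 Sharpness of the threshold

We compare (AP$_\beta$) with the formal limit (CP$_{0,0}$) by adding a small oscillation to a control that is independent of $g$.

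**Lemma 6.4.** *Let $\beta\in[0,\infty)$, $u\in\mathcal U_{\rm ad}$ and $\varphi:=\mathcal S_{0,0}(u)$. The solution of (6.3) for $U=u$ is $(\varphi,0)$. Moreover, there is $\rho\in C^0(\overline Q\times\mathbb G)$ with $\langle\rho\rangle=0$ such that*
$$\mathcal T_\beta(u+\delta k)=\mathcal T_\beta(u)+\delta\iint_Q\langle\rho k\rangle+O(\delta^2)\qquad(\delta\to0)\tag{6.14}$$
*for each $k\in L^\infty(Q\times\mathbb G)$ with $\langle k\rangle=0$. If $b_2(\varphi(T)-\varphi_\Omega)\ne0$ in $H$, then $\langle\rho^2\rangle>0$ a.e. in $Q$.*

*Proof.* **Expansion of the state.** Put $c:=f''(\varphi)\in C^0(\overline Q)$. The real-linear operators
$$\mathcal A(t)a:=\tau^{-1}\Big\langle g^{-1}\cdot\Big(M\operatorname{Re}(g\cdot a)+\mathcal R\big[c(t)\operatorname{Re}(g\cdot a)\big]\Big)\Big\rangle$$
are bounded on $H_{\mathbb C}$ and on $W_{\mathbb C}$, and they are norm continuous in $t$. Let $a\in W^{1,\infty}(0,T;W_{\mathbb C})$ solve
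$$a'+\mathcal Aa=\tau^{-1}\mathcal R(I-i\beta\Lambda)^{-1}\langle g^{-1}\cdot k\rangle,\qquad a(0)=0,\tag{6.15}$$
and set $\widetilde X:=(\varphi,\delta a)$. By Theorem 2.1 and the embedding $W\subset L^\infty(\Omega)$, the function $\Pi_g\widetilde X$ stays in a fixed compact subinterval of $(r_-,r_+)$ for small $|\delta|$. Hence, uniformly on $Q\times\mathbb G$,
$$f'(\Pi_g\widetilde X)=f'(\varphi)+\delta c\operatorname{Re}(g\cdot a)+O(\delta^2).$$

By convexity, the formula
$$(\Xi,Y)_{\mathcal H}:=\big\langle(-\Delta\Pi_g\widetilde X+f_1'(\Pi_g\widetilde X),\Pi_gY)\big\rangle$$
defines an element $\Xi\in\partial\mathcal E(\widetilde X)$ for almost every $t$. Consider the residual $\widetilde X'+\Xi+\mathcal B(\widetilde X)-\mathcal F_{u+\delta k}$.

- Tested with $(\eta,0)\in\mathcal H_0$, its terms of order zero cancel by (2.6), and its terms of order $\delta$ vanish by (6.2) and $\langle k\rangle=0$.
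- Tested with $(0,\zeta)$, its terms of order zero vanish by (6.2), and its terms of order $\delta$ cancel by (6.15).

Up to an element of $\mathcal H_0^\perp$, which can be absorbed in $\Xi$, the residual is thus $O(\delta^2)$ in $L^\infty(0,T;\mathcal H)$. By (6.4), the averaged state for $u+\delta k$ is $\widetilde X+O(\delta^2)$ in $C^0([0,T];\mathcal H)$. The case $\delta=0$ is the first assertion.

**Expansion of the cost.** Put $d:=b_2(\varphi(T)-\varphi_\Omega)$. By (6.2), the distributed tracking term has no contribution of order $\delta$, so
$$\mathcal T_\beta(u+\delta k)=\mathcal T_\beta(u)+\delta(d,a(T))+O(\delta^2).$$
Let $\vartheta$ solve $-\vartheta'+\mathcal A^*\vartheta=0$, $\vartheta(T)=d$, in $H_{\mathbb C}$. Set
$$\widetilde\vartheta:=\tau^{-1}(I+i\beta\Lambda)^{-1}\mathcal R\vartheta\in C^0([0,T];W_{\mathbb C}),\qquad\rho:=\operatorname{Re}(g\cdot\widetilde\vartheta).$$
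Then $\langle\rho\rangle=0$. Testing (6.15) by $\vartheta$ gives $(d,a(T))=\iint_Q\langle\rho k\rangle$, which proves (6.14).

**Nondegeneracy.** Let $d\ne0$. Since $\vartheta$ solves a linear differential equation with bounded operators, $\vartheta(t)\ne0$ for every $t$. Hence also $\widetilde\vartheta(t)\ne0$. Fix $t$ and an index $j$ with $\widetilde\vartheta_j(t)\ne0$. We have $\langle\bar g_j\bar g_l\rangle=0$ for all $l$, while $\langle\bar g_jg_l\rangle$ equals $1$ if $\omega_l=\omega_j$ and $0$ otherwise. Therefore
$$\langle\bar g_j\,\rho(\cdot,t,g)\rangle=\frac12\sum_{l:\ \omega_l=\omega_j}\widetilde\vartheta_l(t)\,e_l.$$
This is a nonzero eigenfunction of the Laplacian. It is real analytic in the connected set $\Omega$, so it vanishes only on a null set. Thus $\langle\rho^2\rangle(x,t)>0$ for almost every $x$. ∎

Under (A5), the first assertion of the lemma shows that
$$\mathcal J_\beta(u)=\mathcal J(\mathcal S_{0,0}(u),u)\qquad\text{for all }u\in\mathcal U_{\rm ad}.\tag{6.16}$$
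Hence $\min(\mathrm{AP}_\beta)\le\min(\mathrm{CP}_{0,0})$ always holds.

**Theorem 6.5.** *Assume (A5), (6.1) and $b_2>0$. Suppose that (CP$_{0,0}$) has an optimal control $u$ with the following two properties:*

- *its state satisfies $\varphi(T)\ne\varphi_\Omega$ in $H$;*
- *on a subset of $Q$ of positive measure, $\underline u<u<\overline u$ and, if $\kappa>0$, also $u\ne0$.*

*Then*
$$\lim_{n\to\infty}\min(\mathrm{CP}_{\alpha_n,\gamma_n})=\min(\mathrm{AP}_\beta)<\min(\mathrm{CP}_{0,0}),$$
*and no sequence of optimal controls for (CP$_{\alpha_n,\gamma_n}$) has a subsequence converging strongly in $L^2(Q)$.*

*Proof.* Choose a set $S\subset Q$ of positive measure on which $u$ keeps a fixed positive distance from $\underline u$, from $\overline u$ and, if $\kappa>0$, from $0$. Let $k:=-\mathbf 1_S\rho$. For small $\delta>0$, we have $u+\delta k\in\mathcal U_{\rm ad}^{\mathbb G}$ and
$$\kappa\langle|u+\delta k|\rangle=\kappa|u|,\qquad\langle(u+\delta k)^2\rangle=u^2+\delta^2\langle k^2\rangle.$$
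By Lemma 6.4 and (6.16),
$$\mathcal J_\beta(u+\delta k)=\min(\mathrm{CP}_{0,0})-\delta\iint_S\langle\rho^2\rangle+O(\delta^2),$$
and the integral is positive. Together with Theorem 6.3, this proves the first claim.

A strong limit of optimal controls would also be their two-scale limit. It would thus be a solution of (AP$_\beta$) independent of $g$, which (6.16) and the strict inequality exclude. ∎

Finally, even the optimality of weak limits is lost in the resonant regime, for every admissible domain, viscosity and potential.

**Theorem 6.6.** *Assume (6.1). Let $\varphi_0\equiv\varphi_Q\equiv m_0$, let $\varphi_\Omega$ be a constant different from $m_0$, and let $b_2>0$, $\kappa=0$, $\underline u\equiv0$ and $\overline u\equiv1$. If $u_n$ is optimal for (CP$_{\alpha_n,\gamma_n}$), then no weak star limit point of $(u_n)$ is optimal for (CP$_{0,0}$).*

*Proof.* Since $\kappa=0$, we may assume (A5). For $\alpha=0$ the mean of $\varphi$ is conserved, so every state satisfies $\|\varphi(T)-\varphi_\Omega\|^2\ge|\Omega|\,|m_0-\varphi_\Omega|^2$. The control $u=0$ has the state $\varphi\equiv m_0$. As $b_3>0$, it is the only solution of (CP$_{0,0}$).

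Let $\rho$ be the function from Lemma 6.4 for $u=0$. For small $\delta>0$, the control $U_\delta:=\delta(\|\rho\|_\infty-\rho)$ belongs to $\mathcal U_{\rm ad}^{\mathbb G}$. By (6.2), adding a constant to $U$ changes $\mathcal F_U$ only by an element of $\mathcal H_0^\perp$. Thus $U_\delta$ and $-\delta\rho$ have the same averaged state, and (6.14) yields
$$\mathcal J_\beta(U_\delta)=\mathcal J_\beta(0)-\delta\iint_Q\langle\rho^2\rangle+O(\delta^2)<\mathcal J_\beta(0)$$
for small $\delta$. Every solution $U$ of (AP$_\beta$) is therefore nonzero. Being nonnegative, it satisfies $\langle U\rangle\ne0$. By Theorem 6.3, every weak star limit point of $(u_n)$ has the form $\langle U\rangle$ for such a $U$, and so differs from $0$. ∎

## References

[1] G. Allaire, Homogenization and two-scale convergence, *SIAM J. Math. Anal.* 23 (1992).

[2] A. Bombrun, J.-B. Pomet, The averaged control system of fast oscillating control systems, arXiv:1112.0983.

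[3] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[4] J. Casado-Díaz, I. Gayte, The two-scale convergence method applied to generalized Besicovitch spaces, *Proc. R. Soc. Lond. A* 458 (2002).

[5] F. Chaplais, Averaging and deterministic optimal control, *SIAM J. Control Optim.* 25 (1987).

[6] V. Gaitsgory, S. Rossomakhine, Averaging and linear programming in some singularly perturbed problems of optimal control, arXiv:1309.3734.

[7] P. Colli, E. Rocca, J. Sprekels, Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2603.14960.

[8] P. Colli, E. Rocca, J. Sprekels, Asymptotic analysis of an optimal control problem for a phase field tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2610.04380.

[9] P. Colli, J. Sprekels, Hyperbolic relaxation of the chemical potential in the viscous Cahn–Hilliard equation, arXiv:2408.16332.

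[10] P. Colli, J. Sprekels, On the optimal control of viscous Cahn–Hilliard systems with hyperbolic relaxation of the chemical potential, arXiv:2503.15444.

[11] P. Colli, J. Sprekels, F. Tröltzsch, Optimality conditions for sparse optimal control of viscous Cahn–Hilliard systems with logarithmic potential, arXiv:2402.18506.

[12] A. Miranville, S. Zelik, Robust exponential attractors for Cahn–Hilliard type equations with singular potentials, *Math. Methods Appl. Sci.* 27 (2004).

[13] G. Nguetseng, A general convergence result for a functional related to the theory of homogenization, *SIAM J. Math. Anal.* 20 (1989).

[14] S. Plazotta, J. Zinsl, High-frequency limit of non-autonomous gradient flows, arXiv:1601.04445.

[15] S. Schochet, Fast singular limits of hyperbolic PDEs, *J. Differential Equations* 114 (1994).
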